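# The Price of Adaptation for a Component of a Generalized Additive Model

Claude

*Autonomous unpublished manuscript*

We consider estimation of one component of the closest additive approximation to a response function. The design density is only assumed to be bounded above and below, and neither the smoothness of the components nor the truth of additivity is known. For exponential families with canonical link, univariate covariates, a target of Hölder order at least 1/2 and other components of order at least 1/4, we determine all the rate exponents that one estimate can attain simultaneously. In contrast with estimation of the whole function, adaptation can cost a power of the sample size. Vector covariates are also treated.

*AMS subject classifications:* Primary 62G08; Secondary 62C20, 62G20.

*Key words and phrases:* additive approximation, adaptive estimation, oracle rate, rough design, random forest of observations.

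## 1. Introduction

Stone [11] showed that the closest additive approximation $f^*=f_0^*+f_1^*+\cdots+f_p^*$ to a response function can be estimated at the one-dimensional rate, provided the number of knots is matched to the smoothness of $f^*$. Burman [2] showed that the smoothness need not be known: under regularity conditions, cross-validation does asymptotically as well as the best number of knots. Neither result assumes that the response function is additive, or that the design density is smooth.

Both results concern the error of the whole sum, which is governed by its roughest term. An additive model, however, is read one component at a time. Can the data tune an estimate of $f_1^*$ as well as a statistician who knows the smoothness of every component and knows whether additivity holds?

Much is known under extra assumptions. Horowitz and Mammen [6], Horowitz, Klemelä, and Mammen [5], and van de Geer and Muro [14] estimate a component as well as if the others were known, and Efromovich [4] does so adaptively. These papers assume exact additivity together with smoothness of the design or of the other components. The closest result to ours is due to Wahl [15]. In additive regression with a rough design, he obtains the oracle rate $n^{-\alpha/(2\alpha+1)}$ for a component of known smoothness $\alpha$ when the other has smoothness $\beta>\alpha/(2\alpha+1)$.

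We show that the answer to the question is in general no, and we find what can be achieved instead. Let $\sigma$ list the smoothness of each component and record whether additivity holds. Let $\sigma\wedge\sigma'$ keep the weaker assumption in each entry. Suppose the link is canonical, the covariates are univariate, the target has smoothness at least $1/2$, and the other components have smoothness at least $1/4$. Then a single estimate has error $n^{-r(\sigma)+o(1)}$ on every class of a given collection if and only if

$$\min\{r(\sigma),r(\sigma')\}\le\rho(\sigma\wedge\sigma')\quad\text{for all }\sigma,\sigma'\text{ in the collection},$$

where $\rho$ is given explicitly in (3.1).

For instance, let $p=2$ and let $f_1^*$ have two derivatives. The exponent $2/5$ is attainable if $f_2^*$ also has two derivatives, with or without additivity. It is also attainable if the model is additive and $f_2^*$ has smoothness $1/3$. No estimate has an exponent above $1/3$ in both situations, whatever rule it uses for choosing knots.

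In Section 2 we describe the model. Section 3 contains the main results, and Section 4 states the technical lemmas. The main results are proved in Section 5 and the lemmas in Section 6.

## 2. Quasi-Exponential Families and Smoothness Classes

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)$, $p\ge2$ and $X_j\in I_j=[0,1]^{d_j}$. The case in [2, 11] is $d_j=1$. A function is *additive* if it has the form $\phi_0+\sum_j\phi_j(x_j)$, and we normalize by $\int\phi_j\,dx_j=0$. The expected log-likelihood is $\Lambda(\phi)=E\{Y\phi(X)-B(\phi(X))\}$, where $B$ is known and $B(0)=0$.

CONDITION 1. *The function $b=B'$ is twice continuously differentiable and $b'>0$.*

CONDITION 2. *The law $G$ of $X$ has a density $g$ with $c_1\le g\le c_2$, where $0<c_1<1<c_2$.*

CONDITION 3. *$E(e^{t_0|Y|}\mid X)\le M_0$, where $t_0>0$.*

The last condition is used only for lower bounds.

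CONDITION 4. *There is a law $Q_0$ such that, for all $u$ near zero, $dQ_u=e^{uy-B(u)}dQ_0$ is a probability law with $\int e^{t_0|y|}dQ_u\le M_0$.*

EXAMPLES. Conditions 1 and 4 hold, for $M_0$ large enough, in normal regression ($b(u)=u$), in the binomial-logit model ($b(u)=n_0e^u/(1+e^u)$), and in the Poisson model ($b(u)=e^u$).

The closest additive approximation $f^*$ maximizes $\Lambda$ over additive functions. We consider only bounded $f^*$, and then it is characterized by

$$E[\{Y-b(f^*(X))\}\phi(X)]=0\quad\text{for all bounded additive }\phi. \tag{2.1}$$

For $s=m+\nu$ with $m$ an integer and $0<\nu\le1$, the Hölder norm of order $s$ is the largest of the supremum norms of the derivatives of order at most $m$ and the $\nu$-Hölder constants of those of order $m$.

An *index* is $\sigma=(\alpha,\beta_2,\dots,\beta_p;\iota)$ with $\alpha\ge1/2$, $\beta_j>0$ and $\iota\in\{0,1\}$. Put $\beta_1=\alpha$ and fix $M>0$. The class $\mathcal P(\sigma)$ consists of the laws satisfying Conditions 2 and 3 for which

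(i) $|f_0^*|\le M$, and each $f_j^*$ has Hölder norm of order $d_j\beta_j$ at most $M$;

(ii) if $\iota=1$, the model is exactly additive, that is, $E(Y\mid X)=b(f^*(X))$.

Thus $\beta_j$ is smoothness per dimension. A Lipschitz function of three variables has $\beta_j=1/3$.

We write $\sigma\wedge\sigma'$ for the entrywise minimum. We call $\sigma$ *regular* if $\iota=0$, or if no $\beta_j$ satisfies $1/d_j<\beta_j<1/2$. Every index is regular when all $d_j\le2$, and the minimum of two regular indices is regular.

## 3. Attainable Rates for Estimates of $f_1^*$

For functions, $\|\cdot\|$ is the Lebesgue $L^2$ norm. An estimate $\hat f_1$ *has exponent $r$ on $\sigma$* if

$$\sup_{P\in\mathcal P(\sigma)}P(\|\hat f_1-f_1^*\|>n^{-t})\to0\quad\text{for every }t<r .$$

A positive function $r$ on a set $\mathcal T$ of indices is *attainable* if one estimate has exponent $r(\sigma)$ on every $\sigma\in\mathcal T$. The estimate may depend on $r$ and on the constants of Section 2.

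Let $\beta_{(1)}\le\beta_{(2)}$ be the two smallest of $\beta_2,\dots,\beta_p$, with $\beta_{(2)}=\infty$ if $p=2$. Let $H(x,y)=2xy/(x+y)$, and define

$$\rho_0(\sigma)=\min\Big\{\frac{\alpha}{2\alpha+1},\ \beta_{(1)}\Big\},\qquad
\rho(\sigma)=\begin{cases}\rho_0(\sigma),&\iota=0,\\[2pt] \min\Big\{\dfrac{\alpha}{2\alpha+1},\ H\big(\beta_{(1)},\beta_{(2)}\wedge\tfrac12\big)\Big\},&\iota=1.\end{cases}\tag{3.1}$$

Conditions 1–4 are assumed from now on.

THEOREM 3.1. *Let $\mathcal T$ be any set of indices.*

(a) *If $r$ is attainable, then $\min\{r(\sigma),r(\sigma')\}\le\max\{\rho(\sigma\wedge\sigma'),1/4\}$ for all $\sigma,\sigma'\in\mathcal T$.*

(b) *If the indices in $\mathcal T$ are regular, then $r$ is attainable whenever*

$$\min\{r(\sigma),r(\sigma')\}\le\rho(\sigma\wedge\sigma')\quad\text{for all }\sigma,\sigma'\in\mathcal T. \tag{3.2}$$

*Consequently, for regular indices, (3.2) is necessary and sufficient if all $\beta_j\ge1/4$ on $\mathcal T$, or if $r>1/4$ on $\mathcal T$.*

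A set with one element provides the benchmark: if $\sigma$ is known and regular and $\rho(\sigma)\ge1/4$, the best exponent is $\rho(\sigma)$. Adaptation has a price because $\rho(\sigma\wedge\sigma')$ can be smaller than both $\rho(\sigma)$ and $\rho(\sigma')$. Here are three cases with $d_j=1$.

| $\sigma$ | $\sigma'$ | best on $\sigma$ | best on $\sigma'$ | best on both |
|---|---|---|---|---|
| $(2,\frac13;1)$ | $(2,2;0)$ | 2/5 | 2/5 | 1/3 |
| $(2,\frac13,2;1)$ | $(2,2,\frac13;1)$ | 2/5 | 2/5 | 1/3 |
| $(2,\frac14,2;1)$ | $(2,2,\frac13;1)$ | 1/3 | 2/5 | 2/7 |

In general, then, no estimate is best on all classes. The next result shows that a best exponent function does exist, in the range $\beta_{(1)}\ge1/4$, once we require Stone's rate for a smooth $f^*$.

THEOREM 3.2. (a) *The function $\rho_0$ is attainable on the set of all indices, regular or not.*

(b) *Let $\sigma$ be any index with $\beta_{(1)}\ge1/4$. An estimate that has exponent $\alpha/(2\alpha+1)$ on $(\alpha,\alpha,\dots,\alpha;0)$ cannot have an exponent above $\rho_0(\sigma)$ on $\sigma$, even if $\sigma$ is exactly additive.*

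(c) *Let $p\ge3$ and $\beta_{(1)}\ge1/4$. Let $\sigma'$ be obtained from $\sigma$ by exchanging the smallest of $\beta_2,\dots,\beta_p$ with another of them. No estimate has an exponent above $\rho_0(\sigma)$ on both $\sigma$ and $\sigma'$.*

*Remarks.* 1. The table shows that Wahl's condition is not necessary for the oracle exponent when the class is known. For $\beta_{(1)}\ge1/4$, its weak form $\beta_{(1)}\ge\alpha/(2\alpha+1)$ becomes necessary and sufficient if the estimate must also work for a smooth $f^*$ without additivity. The same is true if it is not known which of the other components is the roughest.

2. There is no price at the level of exponents if all $\beta_j\ge1/2$. There is also none for regular indices if $p=2$ and additivity is known. In both cases $\rho(\sigma\wedge\sigma')=\min\{\rho(\sigma),\rho(\sigma')\}$.

3. We do not determine factors $n^{o(1)}$, and we do not characterize attainable exponents below $1/4$. Our estimates are theoretical constructions.

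4. Several ideas are borrowed. Condition (3.2) plays the role of the between-class modulus of Cai and Low [3], and our selection rule is of Lepski's type [7]. The iteration in Lemma 4.3 is a version of the higher-order corrections of Liu, Mukherjee, Newey, and Robins [8]. Differencing of neighbours, used in Lemma 4.4, is classical (see Yatchew [16]). Lower bounds from mixtures of local perturbations were developed by Robins *et al.* [9]. Aronow and Lopatto [1] combine moment matching with rough designs in variance estimation. Our main new device is Lemma 4.7, which constructs a nearly uniform design under which posterior means solve the additive interpolation equations exactly.

## 4. Technical Results

We write $\lesssim$ and $\asymp$ for relations that hold up to constants, uniformly over the class considered. The symbol $\ell_n$ denotes a power of $\log n$ that may change from line to line. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. "W.h.p." means with probability tending to one, uniformly over the class. A *subsample* is a fixed fraction of the data that has not been used before. A prime on a vector or matrix denotes the transpose, and $d_H$ is the Hellinger distance.

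The first lemma is the matrix Bernstein inequality (Tropp [12]).

LEMMA 4.1. *Let $S$ be a sum of independent centred symmetric $m\times m$ matrices of norm at most $R$, and let $v=\|ES^2\|$. Then $P(\|S\|\ge x)\le2m\exp\{-x^2/(2v+2Rx/3)\}$.*

In the next three lemmas $\sigma$ is known and $M$ is arbitrary.

LEMMA 4.2. *Let $s=\beta_{(1)}\wedge\frac12$. There is an estimate $\tilde f$ with $\|\tilde f-f^*\|_\infty\le\ell_nn^{-s/(2s+1)}$ w.h.p. on $\mathcal P(\sigma)$.*

LEMMA 4.3. *Some estimate has exponent $\rho_0(\sigma)$ on $\sigma$.*

LEMMA 4.4. *If $\sigma$ is regular and $\iota=1$, some estimate has exponent $\rho(\sigma)$ on $\sigma$.*

Two sets of laws, depending on $n$, are *confounded* if they carry priors for which the total variation distance between the two marginal laws of the sample tends to zero.

Let $a(x)$ be the first coordinate of $x_1$ minus $1/2$, and let $\delta=n^{-t}$. Let $\mathcal A(\beta)$ be the set of laws satisfying Conditions 2 and 3 with $E(Y\mid X)=b(\delta a(X)+f_2(X_2))$, where $f_2$ has Hölder norm of order $d_2\beta$ at most $M/2$.

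LEMMA 4.5. *Let $1/4<t<1/2$. Then $\mathcal A(\beta)$ is confounded with each of the following sets of laws satisfying Conditions 2 and 3:*

(a) *if $t>\beta$, those with $f^*=0$;*

(b) *if $t>H(\beta,\frac12)$, those with $E(Y\mid X)=b(0)$;*

(c) *if $p\ge3$, $\beta\le\gamma<\frac12$ and $t>H(\beta,\gamma)$, those with $E(Y\mid X)=b(f_3(X_3))$, where $f_3$ has Hölder norm of order $d_3\gamma$ at most $M/2$.*

Its proof uses two more lemmas.

LEMMA 4.6. *Let $U,V$ be random vectors in $R^m$ with $|U|,|V|\le\varrho\le1$ and $|U-V|\le\epsilon$. Let $N$ be an independent standard normal vector. Then $d_H(U+N,V+N)\le C_m\{|E(U-V)|+\epsilon\varrho\}$.*

Divide $I_2$ into $K$ equal cubes, with vertices denoted by $u$, and $I_3$ into $k$ equal cubes, with vertices denoted by $v$. Let $\mathcal U(x)$ and $\mathcal V(x)$ be the vertex sets of the cubes containing $x_2$ and $x_3$.

Let $\{\varphi_u\}$ be a nonnegative partition of unity made of scaled translates of one $C^\infty$ function, with $\varphi_u(x_2)=0$ unless $u\in\mathcal U(x)$. Define $\{\varphi_v\}$ in the same way. Given numbers $\xi_u$ and $\zeta_v$, write $\xi(x)=\sum\varphi_u(x_2)\xi_u$ and $\zeta(x)=\sum\varphi_v(x_3)\zeta_v$. The Hölder norm of order $d_2\beta$ of $\xi$ is $\lesssim K^\beta\max|\xi_u|$, and similarly for $\zeta$.

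A point $x$ of a finite set $F$ is *isolated in $F$* if $\mathcal U(x)$ is disjoint from $\mathcal U(x')$ for every other $x'\in F$. The set $F$ is *solvable* if, for all numbers $(a_x)_{x\in F}$, the equations

$$y_u+z_v=a_x,\qquad x\in F,\ u\in\mathcal U(x),\ v\in\mathcal V(x),$$

have a solution. Subsets of solvable sets are solvable.

LEMMA 4.7. *Fix $L$. Attach to the vertices independent standard normal vectors ("labels") of a suitable fixed dimension. For large $n$ there are linear functions $\xi_u$ and $\zeta_v$ of the labels at $u$ and at $v$, respectively, with coefficients at most $\ell_n$ in size, and a random function $w>0$, such that $\eta=a-\xi-\zeta$ and $w$ satisfy the following.*

(i) *$\log 2w(x)$ is a polynomial of degree at most two in the labels at $\mathcal U(x)\cup\mathcal V(x)$, with coefficients $O(\log^{-3}n)$.*

(ii) *Given the labels at all the vertices $v$, the mean of $w(x)$ is $1/2$ and that of $w(x)\eta(x)$ is zero.*

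(iii) *If $F$ is solvable, $|F|\le L$ and $x\in F$, then $E\{\eta(x)\prod_{x'\in F}w(x')\}=0$.*

## 5. Proof of the Main Results

*Proof of Theorem 3.1.* (a) Take the design uniform, the responses from the family $Q_u$, and all components except the first equal to zero. The Kullback–Leibler divergence between $Q_u$ and $Q_{u'}$ is $O((u-u')^2)$. The classical lower bound for regression over a Hölder ball (Stone [10]; Tsybakov [13, Section 2.6]) therefore gives

$$r(\sigma)\le\alpha/(2\alpha+1)<1/2. \tag{5.1}$$

Let $\tau=\sigma\wedge\sigma'$, and suppose that $\max\{\rho(\tau),1/4\}<t<\min\{r(\sigma),r(\sigma')\}$. By (5.1), $t<1/2$ and the minimum defining $\rho(\tau)$ is attained by its second entry. After relabelling, we may assume that $\beta=\beta_{(1)}(\tau)$ is the entry $\beta_2$ of $\sigma$. Then $\mathcal A(\beta)\subset\mathcal P(\sigma)$ for large $n$. There are three cases.

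If $\iota(\tau)=0$, then $t>\beta$. The laws in Lemma 4.5(a) belong to whichever of the two classes has $\iota=0$.

If $\iota(\tau)=1$ and $\beta_{(2)}(\tau)\ge1/2$, then $t>H(\beta,1/2)$. The laws in Lemma 4.5(b) belong to both classes.

If $\iota(\tau)=1$ and $\gamma=\beta_{(2)}(\tau)<1/2$, then $t>H(\beta,\gamma)$. We may assume that $\gamma$ is the entry $\beta_3$ of $\sigma$ or of $\sigma'$. The laws in Lemma 4.5(c) belong to the corresponding class.

In every case two subsets of $\mathcal P(\sigma)\cup\mathcal P(\sigma')$ are confounded, with $f_1^*=\delta a$ on one and $f_1^*=0$ on the other. An estimate attaining $r$ has error $o(\delta)$ w.h.p. on both, and so yields a consistent test between them. This is a contradiction.

(b) Fix an integer $m$. Let $\mathcal T_m$ consist of the indices in $\mathcal T$ whose smoothness entries lie in $[1/m,m]$. Round these entries down to multiples of $1/(2m)$. This gives finitely many regular indices $\tau$. With a larger radius $M$ for the rounded classes, each class is contained in that of its rounded index, and two rounded classes are contained in that of their minimum after a further enlargement. Put

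$$t(\tau)=\sup\{r(\sigma):\sigma\in\mathcal T_m\text{ rounds to }\tau\}-2/m,\qquad \epsilon_{\tau\tau'}=n^{-\min\{t(\tau),t(\tau')\}}.$$

Changing every smoothness entry by at most $1/(2m)$ changes $\rho$ by at most $1/m$. Hence (3.2) gives $\min\{t(\tau),t(\tau')\}<\rho(\tau\wedge\tau')$. Lemmas 4.3 and 4.4 then provide estimates $\hat f_{\tau\tau'}=\hat f_{\tau'\tau}$ with error at most $\epsilon_{\tau\tau'}$ w.h.p. on both rounded classes $\tau$ and $\tau'$.

Accept $\tau$ if $\|\hat f_{\tau\tau}-\hat f_{\tau\tau'}\|\le2\epsilon_{\tau\tau'}$ for all $\tau'$. Let $\hat\tau$ maximize $t(\tau)$ among the accepted indices, and report $\hat f_{\hat\tau\hat\tau}$. Report zero if no index is accepted.

Suppose the true index rounds to $\tau$. Since $\epsilon_{\tau\tau}\le\epsilon_{\tau\tau'}$, the index $\tau$ is accepted w.h.p. Then $t(\hat\tau)\ge t(\tau)$, and

$$\|\hat f_{\hat\tau\hat\tau}-f_1^*\|\le\|\hat f_{\hat\tau\hat\tau}-\hat f_{\hat\tau\tau}\|+\|\hat f_{\hat\tau\tau}-f_1^*\|\le3n^{-t(\tau)} .$$

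So there is an $n_m$ such that, for $n\ge n_m$, $\sigma\in\mathcal T_m$ and $P\in\mathcal P(\sigma)$, the error exceeds $3n^{-r(\sigma)+2/m}$ with probability at most $1/m$. Letting $m$ tend to infinity slowly with $n$ completes the proof. ∎

*Proof of Theorem 3.2.* Indices with $\iota=0$ are regular, and $\rho_0(\sigma\wedge\sigma')=\min\{\rho_0(\sigma),\rho_0(\sigma')\}$. By Theorem 3.1(b), $\rho_0$ is attainable on these indices. Their classes contain the additive ones, which proves (a).

For (b), take $\sigma'=(\alpha,\dots,\alpha;0)$. In both (b) and (c) we have $\rho(\sigma\wedge\sigma')=\rho_0(\sigma)\ge1/4$. Now apply Theorem 3.1(a) and (5.1). ∎

## 6. Proof of the Results in Section 4

*Proof of Lemma 4.2.* Let $S$ be a set of covariate values, and let $\|\cdot\|_S$ be the $L^2$ norm on $S$. Let $\mathcal F$ be a finite, uniformly bounded class such that $(\phi-\phi^0)1_S$ is additive for all $\phi,\phi^0\in\mathcal F$. Let $\hat\phi$ maximize over $\mathcal F$ the log-likelihood of those points of a subsample that fall in $S$.

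Fix $\phi^0\in\mathcal F$. By (2.1) and Taylor's formula, the expected gain per observation in passing from $\phi^0$ to $\phi$ is at most

$$C\|\phi^0-f^*\|_S\|\phi-\phi^0\|_S-c\|\phi-\phi^0\|_S^2 .$$

The gain itself is bounded in size by $C(1+|Y|)|\phi-\phi^0|1_S$. Bernstein's inequality and a union bound give, with probability at least $1-n^{-2}$,

$$\|\hat\phi-\phi^0\|_S^2\lesssim\|\phi^0-f^*\|_S^2+n^{-1}\log(n|\mathcal F|). \tag{6.1}$$

First let $S$ be the whole space, and let $\mathcal F$ be a supremum norm $\epsilon$-net of the possible $f^*$, where $\epsilon=n^{-s/(2s+1)}$. Since $\log|\mathcal F|\lesssim\epsilon^{-1/s}$, we obtain an additive $\bar f$ with $\|\bar f-f^*\|\lesssim\epsilon$. By orthogonality the same bound holds for each component.

Next, divide $I_j$ into about $n^{1/(2s+1)}$ equal cubes. For each cube, let $S$ be the set where $x_j$ lies in that cube. Let $\mathcal F$ consist of the functions $\bar f-\bar f_j+\pi(x_j)$, where $\pi$ runs over a $1/n$-net of the polynomials of a fixed, sufficiently large degree that are bounded by $2M$ on the cube. One of them, $\pi^0$, is uniformly within $O(\epsilon)$ of $f_j^*$ there.

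On a new subsample, (6.1) shows that the average of $(\hat\pi-\pi^0)^2$ over the cube is $O(\epsilon^2\log n)$. Norms on polynomials of fixed degree are equivalent, so the supremum obeys the same bound. Let $\tilde f_j=\hat\pi$ on each cube, and put $\tilde f=\bar f_0+\sum\tilde f_j$. ∎

*Preliminaries to Lemmas 4.3 and 4.4.* Let $t>0$ be below the exponent claimed, and put $\delta=n^{-t}$. For each such $t$ we construct an estimate with error at most $\ell_n\delta$ w.h.p. This suffices, since $t$ can then be increased slowly with $n$.

Condition on a pilot $\tilde f$, computed from a subsample, that satisfies Lemma 4.2. Put

$$W=b'(\tilde f(X)),\qquad Z=\tilde f(X)+\{Y-b(\tilde f(X))\}/W .$$

Since $t<2s/(2s+1)$, Taylor's formula gives

$$Z=f^*(X)+q(X)+e,\qquad \|q\|_\infty\lesssim\delta,\qquad e=\{Y-b(f^*(X))\}/W. \tag{6.2}$$

Here $W\asymp1$, $E(e^2\mid X)\lesssim1$, and $E(We\phi)=0$ for additive $\phi$. If $\iota=1$, then $E(e\mid X)=0$.

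Divide $I_j$ into $k_j\asymp\delta^{-1/\beta_j}$ equal cubes. Let $\psi_j$ be a Lebesgue orthonormal basis of the piecewise polynomials of degree $\lceil d_j\beta_j\rceil$ with integral zero. Then $|\psi_j|^2\lesssim k_j$, and the projection of $f_j^*$ on this basis has uniform error $O(\delta)$. Since $t<\alpha/(2\alpha+1)$,

$$k_1\le n^{1-\varepsilon}\delta^2 \tag{6.3}$$

for some $\varepsilon>0$. The matrix $J$ extracts the coefficients of $\psi_1$ from a coefficient vector.

*Proof of Lemma 4.3.* Let $\psi=(1,\psi_1',\dots,\psi_p')'$. Its dimension $D$ is at most $n^{1-\varepsilon}$ for small $\varepsilon$. The eigenvalues of $A=E(W\psi\psi')$ are of order one.

Put $\theta^\circ=A^{-1}E(WZ\psi)$. By (6.2), $\psi'\theta^\circ$ is the weighted projection of $f^*+q$, so $\|\psi'\theta^\circ-f^*\|\lesssim\delta$. It therefore suffices to estimate $J\theta^\circ$.

The function $\psi'\theta^\circ$ is uniformly bounded. Indeed, on each cube of $I_j$, its $j$th component is the weighted polynomial projection of $f^*+q$ minus the remaining terms of $\psi'\theta^\circ$. By Condition 2, this difference has mean square $O(1)$ given that $X_j$ lies in the cube. Equivalence of norms on polynomials gives the claim.

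Let $\tilde A$ be the empirical version of $A$ on a subsample, and put $R=I-\tilde A^{-1}A$. By Lemma 4.1, $\|R\|\le\varrho=n^{-\varepsilon/3}$ w.h.p. Condition on such an $\tilde A$. With $P_i$ denoting averages over new subsamples, define

$$\theta_0=0,\qquad\theta_{i+1}=\theta_i+\tilde A^{-1}P_i\{W\psi(Z-\psi'\theta_i)\},\qquad i<L,$$

where $L$ is fixed. The errors $e_i=\theta_i-\theta^\circ$ satisfy $e_{i+1}=Re_i+\tilde A^{-1}\nu_i$. Here the $\nu_i$ are martingale differences with

$$E\nu_i\nu_i'\lesssim n^{-1}v_iI,\qquad v_i=1+\sup_xE(\psi(x)'e_i)^2 .$$

It follows that

$$v_i\lesssim1+D\varrho^{2i}+(D/n)\sum_{j<i}\varrho^{2(i-1-j)}v_j .$$

Since $D/n\le\varrho^2$, induction gives $v_i\lesssim1+D\varrho^{2i}$. The rank of $J$ is $O(k_1)$, so

$$E|Je_L|^2\lesssim\varrho^{2L}+\frac{k_1}{n}\sum_{i<L}\varrho^{2(L-1-i)}v_i\lesssim\varrho^{2L}+\frac{k_1}{n}(1+D\varrho^{2L-2}).$$

For $L$ large enough this is $O(\delta^2)$, by (6.3). ∎

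*Proof of Lemma 4.4.* Let $\beta=\beta_2=\beta_{(1)}$. By Lemma 4.3 we may assume that $\beta\le t<\rho(\sigma)$. Then $\beta<1/2$ and $t<2\beta$, and regularity gives $d_2\beta\le1$.

Let $\psi$ now consist of the $\psi_j$ with $j\ne2$. Let $D$ be its dimension and $\theta$ the corresponding coefficient vector of $f^*$. Take successive dyadic partitions of $I_2$ into $K_l$ cubes, $0\le l\le L=O(\log n)$, with $K_0\asymp n$ and $K_L\asymp\delta^{-1/\beta}$. Put

$$N_l=n^2/K_l,\qquad\lambda_l=\delta^2K_l^{2\beta}.$$

Since $t<H(\beta,\beta_{(2)}\wedge\frac12)$ and $\alpha\ge\frac12$, we have $N_L\ge n^\varepsilon\max(D,\delta^{-2})$ for small $\varepsilon$. Moreover,

$$N_l\lambda_l\gtrsim N_L,\qquad k_1/(N_l\lambda_l^2)\lesssim n^{-\varepsilon}. \tag{6.4}$$

The first relation holds because $N_l\lambda_l$ decreases and $\lambda_L\asymp1$. The second ratio is monotone in $l$. At $l=L$ it is of order $k_1/N_L$. At $l=0$ it is $\lesssim n^{-\varepsilon-4\beta}\delta^{-2}\le n^{-\varepsilon}$, by (6.3).

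From the data we can extract, w.h.p., two independent Poisson samples whose covariates have intensity $n_1G$, where $n_1\asymp n$. A *pair at level $l$* is a cube of the $l$th partition that contains exactly two points of a sample. At a given level the cubes are independent, and the expected number of pairs is of order $N_l$. Given that a cube is a pair, the covariates other than $X_2$ of its two points have a joint density bounded above and below.

*Differencing.* In the first sample let $\Delta$ denote differences within pairs at level $l$, and put

$$\hat A_l=N_l^{-1}\sum\Delta\psi\,\Delta\psi',\qquad \Gamma_l=J\hat A_l^{-1},\qquad T_l=\Gamma_lN_l^{-1}\sum\Delta\psi\,\Delta Z .$$

By Lemma 4.1, w.h.p. for all $l$ there are $O(N_l)$ pairs and the eigenvalues of $\hat A_l$ are of order one.

Let $h_m$ be the difference between the cube averages of $f_2^*$ at levels $m$ and $m-1$, so that $|h_m|\lesssim K_m^{-\beta}$. For a pair at level $l$,

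$$\Delta Z=\Delta\psi'\theta+\sum_{l<m\le L}\Delta h_m+\Delta e+O(\delta).$$

The total variance of $N_l^{-1}\sum\Delta\psi\sum_{m>l}\Delta h_m$ is $\lesssim DK_l^{-2\beta}/N_l\lesssim\delta^2n^{-\varepsilon}$, by (6.4). Its mean is $\sum_{m>l}u_{lm}$, where

$$u_{lm}=\sum_{c\text{ at level }l}\frac{n_1^2G(c)e^{-n_1G(c)}}{N_l}\int_c\psi\,\{h_m-E(h_m\mid X_2\in c)\}\,dG .$$

Here a cube $c$ is identified with the event $\{X_2\in c\}$. Thus, w.h.p. for all $l$,

$$T_l=J\theta+\nu_l+z_l+O(\delta),\qquad z_l=\sum_{m>l}\Gamma_lu_{lm}. \tag{6.5}$$

Given all the covariates, $\nu_l$ has mean zero and covariance $\lesssim I/N_l$.

*Locating the bias.* Put $t_c=\int_c\psi\,dG$. From the pairs $(X,\tilde X)$ at level $m$ of the second sample, form

$$\hat S_m=N_m^{-1}\sum\{\psi(X)\psi(\tilde X)'+\psi(\tilde X)\psi(X)'\}.$$

Its mean is

$$S_m=n_1^2N_m^{-1}\sum_ce^{-n_1G(c)}t_ct_c'\asymp K_m\sum_ct_ct_c',$$

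with sums over the cubes at level $m$. Bessel's inequality gives $|t_c|\le c_2/K_m$, so $\operatorname{tr}S_m\lesssim1$.

The vector $u_{lm}$ is a linear combination of these $t_c$ with coefficients $O(K_m^{-\beta})$. By the Cauchy–Schwarz inequality,

$$(y'u_{lm})^2\lesssim K_m^{-2\beta}\,y'S_my\quad\text{for all }y. \tag{6.6}$$

Given the first sample, the summands of $\Gamma_l\hat S_m\Gamma_l'$ have norm $O(D/N_m)$. The variance parameter in Lemma 4.1 is $O(k_1/N_m)$, because $\int|\Gamma_l\psi|^2\lesssim k_1$ and the joint density of a pair is bounded. Hence, by (6.4), w.h.p. for all $l$ and $m$,

$$\|\Gamma_l(\hat S_m-S_m)\Gamma_l'\|\le\lambda_m .$$

Let $E_{lm}$ be the span of the eigenvectors of $\Gamma_l\hat S_m\Gamma_l'$ with eigenvalues above $2\lambda_m$. The trace bound gives $\dim E_{lm}\lesssim1/\lambda_m$. A unit vector $y\perp E_{lm}$ has $y'\Gamma_lS_m\Gamma_l'y\le3\lambda_m$. By (6.6), $\Gamma_lu_{lm}$ is therefore within $O(\delta)$ of $E_{lm}$.

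*Combining the levels.* Let $\Pi_l$ be the projection on the sum of the spaces $E_{im}$ with $i\in\{l,l+1\}$ and $m>i$. Its rank is $O(1/\lambda_l)$, and it depends only on the covariates. Define

$$T=T_0+\sum_{l<L}\Pi_l(T_{l+1}-T_l).$$

Since $z_L=0$, (6.5) gives

$$T-J\theta=\nu_0+\sum_{l<L}\Pi_l(\nu_{l+1}-\nu_l)+\sum_{l<L}(I-\Pi_l)(z_l-z_{l+1})+O(\ell_n\delta).$$

Conditionally on the covariates, $E|\nu_0|^2\lesssim k_1/n\le\delta^2$ and

$$E|\Pi_l(\nu_{l+1}-\nu_l)|^2\lesssim1/(\lambda_lN_l)\lesssim\delta^2 .$$

The last sum is $O(L^2\delta)$. So $\psi_1'T$ has error at most $\ell_n\delta$ w.h.p. ∎

*Proof of Lemma 4.6.* Relative to the standard normal law, $U+N$ has density

$$p_U(y)=E\exp(U'y-|U|^2/2)\ge e^{-|y|-1/2}.$$

For $|u|\le\varrho$, the gradient in $u$ of $\exp(u'y-|u|^2/2)$ differs from $y$ by at most $C\varrho(1+|y|^2)e^{|y|}$. Hence

$$|p_U-p_V|\le|y|\,|E(U-V)|+C\epsilon\varrho(1+|y|^2)e^{|y|}.$$

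Now integrate $(p_U-p_V)^2/p_U$. ∎

*Proof of Lemma 4.7.* By *tilting by $F$* we mean multiplying the law of the labels by the product of the weights at the points of $F$, and normalizing. For the small parameter values eventually used, all tilted laws are proper normal laws.

*Step 1: one block of labels.* For $\theta>-1$ put

$$\Psi_\theta(\lambda,s)=(1+\theta)^{1/2}\exp\Big\{-\frac{\theta(\lambda-s)^2}2+\frac{\theta s^2}{2(1+\theta)}\Big\}.$$

If $\lambda$ is standard normal, then $E\Psi_\theta(\lambda,s)=1$ for every $s$. For $s\in R^m$ and $\theta>0$, the mean of $\prod_i\Psi_\theta(\lambda,s_i)$ is proportional to $\exp(-s'R_\theta^{(m)}s/2)$, where

$$R_\theta^{(m)}=\frac{\theta^2}{1+\theta}I-\frac{\theta^2}{1+m\theta}\mathbf 1\mathbf 1'.$$

Under this product weight, $\lambda$ has mean $\theta\sum s_i/(1+m\theta)$.

A *block* has parameters $\pi=(\theta,\vartheta,\kappa,\omega)\in(0,1)^4$ and labels $\mu_v$ and $\lambda_u^i$, $0\le i<2^{d_3}$. Put $z_v=\mu_v/\sqrt\omega$, and enumerate $\mathcal V(x)=\{v_0,v_1,\dots\}$. The weight of the block at $x$ is

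$$\prod_{u\in\mathcal U(x)}\Big[\Psi_\theta\big(\lambda_u^0,\ a(x)-z_{v_0}\big)\prod_{i\ge1}\Psi_\vartheta\big(\lambda_u^i,\ \sqrt\kappa\,(z_{v_i}-z_{v_0})\big)\Big].$$

Given $F$, let $F_u=\{x\in F:u\in\mathcal U(x)\}$ and $m_u=|F_u|$. Let $R_\theta$ be the sum over $u$ of the matrices $R_\theta^{(m_u)}$, each acting on the coordinates $F_u$. Define $(Vz)_x=z_{v_0}$, $(D_iz)_x=z_{v_i}-z_{v_0}$ and $\mathbf a=(a(x))_{x\in F}$.

After tilting by $F$, the means $\bar z$ of $z$ and $y_u$ of $\lambda_u^0$ satisfy

$$\Big(\omega I+V'R_\theta V+\kappa\sum_iD_i'R_\vartheta D_i\Big)\bar z=V'R_\theta\mathbf a,\qquad
y_u=\frac{\theta}{1+m_u\theta}\sum_{x\in F_u}(\mathbf a-V\bar z)_x. \tag{6.7}$$

Solvable sets with at most $L$ points have finitely many incidence patterns. Consider every such pattern, every point $x$ that is not isolated in it, and all $u\in\mathcal U(x)$ and $v\in\mathcal V(x)$. Collect the coefficients of the linear forms $\mathbf a\mapsto y_u+\bar z_v$ in one finite vector $\Phi(\pi)$. By (6.7), $\Phi$ is a rational function of $\pi$. Let $\Phi_*$ be the corresponding vector for the forms $\mathbf a\mapsto\mathbf a_x$.

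*Step 2: $\Phi_*$ lies in the span $\mathcal L$ of the values of $\Phi$ on $(0,1)^4$.* A linear functional that vanishes on $\mathcal L$ annihilates the rational function $\Phi$ identically. Hence $\Phi(\pi)\in\mathcal L$ for every real $\pi$ at which (6.7) is defined and nonsingular, whether or not $\pi$ corresponds to a probability law. Limits of such values also lie in $\mathcal L$.

Take $\pi=(T,-2,-T,\epsilon T)$. As $T\to\infty$, $R_T^{(m)}/T\to I-\mathbf 1\mathbf 1'/m$. The matrix

$$-R_{-2}^{(m)}=4I-\frac{4}{2m-1}\mathbf 1\mathbf 1'$$

is zero for $m=1$ and positive definite for $m\ge2$. Therefore $\bar z$ tends to the minimizer of $\epsilon|z|^2+\mathcal Q(z)$, where $\mathcal Q$ is a nonnegative quadratic function. It vanishes exactly when

- $\mathbf a-Vz$ is constant on each $F_u$, and
- $(D_iz)_x=0$ for all $i$ at each point $x$ that is not isolated.

By solvability, $\mathcal Q$ has a zero. As $\epsilon\to0$, the minimizer tends to the zero of least norm. The limit of $y_u$ is then the constant value of $\mathbf a-V\bar z$ on $F_u$. Thus $\Phi(\pi)\to\Phi_*$, as required.

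*Step 3: combining blocks.* Choose $\pi_1,\dots,\pi_N\in(0,1)^4$ whose images form a basis of $\mathcal L$. Let $\pi_j(\tau)$ be $\pi_j$ with its first two entries multiplied by $\tau$. The determinant of the vectors $\Phi(\pi_j(\tau))$ in this basis is rational in $\tau$ and nonzero at $\tau=1$. So for all small $\tau>0$,

$$\Phi_*=\sum_jc_j(\tau)\Phi(\pi_j(\tau)),$$

where the $c_j$ are rational, and hence $O(\tau^{-C})$.

Take $\tau=\log^{-3}n$. Use independent blocks with parameters $\pi_j(\tau)$, and multiply their weights. Put

$$\xi_u^\circ=\sum_jc_j\lambda^0_{u,j},\qquad\zeta_v=\sum_jc_jz_{v,j},\qquad\eta^\circ=a-\xi^\circ-\zeta .$$

We have $\eta^\circ(x)=\sum_{u,v}\varphi_u\varphi_v\{a(x)-\xi_u^\circ-\zeta_v\}$. Hence, after tilting by $F$, $\eta^\circ$ has mean zero at every point of $F$ that is not isolated.

*Step 4: isolated points.* Add one more label $\nu_u$ at each $u$, and multiply the weight by

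$$\frac12\prod_{u\in\mathcal U(x)}\exp\{\tau_1\nu_u\eta^\circ(x)-\tau_1^2\eta^\circ(x)^2/2\}.$$

This defines $w$. We take for $\tau_1$ a negative power of $\log n$ small enough for (i) to hold, and put $\xi_u=\xi_u^\circ+\nu_u/\tau_1$.

After tilting by $F$, and given the other labels, $\nu_u/\tau_1$ has mean $\sum_{x\in F_u}\eta^\circ(x)$. Integrating out the $\nu_u$ multiplies the density of the other labels by

$$\exp\Big\{\tau_1^2\sum_u\ \sum_{\{x,x'\}\subset F_u,\ x\ne x'}\eta^\circ(x)\eta^\circ(x')\Big\}.$$

Only points that are not isolated occur here, so the exponent has zero gradient at the mean found in Step 3. That mean is thus still the mode of the normal density, and so still its mean.

If $x$ is isolated, then $F_u=\{x\}$ for all $u\in\mathcal U(x)$, and the new labels cancel the mean of $\eta^\circ(x)$. If $x$ is not isolated, then no point of $F_u$ is isolated for $u\in\mathcal U(x)$, so $\eta^\circ(x)$ and these $\nu_u$ all have mean zero. This proves (iii).

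For (ii), integrate first over the $\nu_u$, and then use $E\Psi_\theta=1$. ∎

*Proof of Lemma 4.5.* In each part, random labels define a weight $w$ that is uniformly close to $1/2$, and two functions $s_A$ and $s_B$ that are bounded by $\ell_n$. Under both hypotheses the design density is $g=w/\int w$, which satisfies Condition 2. The response has law $Q_{\delta s_A(X)}$ or $Q_{\delta s_B(X)}$, apart from a small correction in part (a). We begin with two reductions.

*Proposals.* Draw $3n$ independent uniform points, and accept a point $x$ with probability $w(x)$. Reveal all the points, the acceptance decisions, and the responses at the accepted points. W.h.p. at least $n$ points are accepted, and the first $n$ of them provide the original sample. It suffices to show that the hypotheses are indistinguishable in this larger experiment.

The proposals are independent of the labels. Consider a group of boundedly many proposals, with accepted set $F$ and rejected set $F'$. Given these decisions, the label density is proportional to the prior times

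$$\prod_Fw\prod_{F'}(1-w)=\sum_{F''\subset F'}(-1)^{|F''|}\prod_{F\cup F''}w. \tag{6.8}$$

The normalizing constant is bounded away from zero.

*Normal responses.* Let $T(y)$ be $y-b(0)$, truncated at $\pm\log^2n$ and then centred under $Q_0$, so that $|T|\le M_n=2\log^2n$. Given $Z\sim N(\sqrt{\pi/2}\,M_nu,1)$, draw $Y$ from $\{1+\operatorname{sign}(Z)T/M_n\}dQ_0$.

For $|u|\le\ell_n\delta$, the $Q_0$-density of $Y$ is $1+uT+O(\ell_n\delta^3)$. This is at least $1/2$, and it is within $\ell_n\delta^2$ of $dQ_u/dQ_0$ in $L^2(Q_0)$. Since $t>1/4$,

$$\ell_nn\delta^4\to0. \tag{6.9}$$

We may therefore replace the responses by $N(\delta_1s_A,1)$ or $N(\delta_1s_B,1)$ variables, where $\delta_1=\sqrt{\pi/2}\,M_n\delta$.

(a) Take $K\asymp n^{1+\varepsilon}$ with $(1+\varepsilon)\beta<t$. Join two proposals if their cubes in $I_2$ are at most four steps apart in each coordinate. The probability of a connected group with more than $L$ points is $O(n(n/K)^L)$. We fix $L$ so that this tends to zero.

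Let $c>0$ be small. Take independent labels $\lambda_u$ uniform on $\{-1,1\}$ and $D_u$ uniform on $[1-c,1+c]$. Put

$$w(x)=\tfrac12\{1+c\lambda(x)a(x)\}\prod_{u\in\mathcal U(x)}D_u .$$

Then $\bar a=E(a\mid X_2)=c\lambda/12$.

The powers of $D_u$ are linearly independent, so there is a polynomial $\pi$ with

$$E\{\pi(D_u)D_u^m\}=1\{m\le1\}\,ED_u^m,\qquad0\le m\le L .$$

Let $\chi_u$ be the product of $\pi(D_{u'})$ over all vertices $u'$ that share a cube with $u$, including $u$ itself. Let $\chi=\sum\varphi_u\chi_u$ and $\Sigma=\sum\varphi_u^2\ge2^{-d_2}$, and define

$$s_A=a-(1-\chi)\bar a-\frac{\chi\lambda}{c\Sigma},\qquad s_B=(1-\chi)(a-\bar a).$$

The function $s_A-a$ depends only on $x_2$, and its Hölder norm of order $d_2\beta$ is $O(K^\beta)$. Since $\delta K^\beta\to0$, the first prior is carried by $\mathcal A(\beta)$. Also,

$$s_A-s_B=\chi\,\{a-\lambda/(c\Sigma)\}.$$

Tilt by a set $F\ni x$ with $|F|\le L$. The two families of labels remain independent. If $x$ is not isolated in $F$, then some $D_{u'}$ with $u'\in\mathcal U(x)$ occurs in the tilt to a power of at least two, so $\chi(x)$ has mean zero. If $x$ is isolated, then $\lambda(x)$ has mean $c\,a(x)\Sigma(x)$. In both cases $(s_A-s_B)(x)$ has mean zero. By (6.8), the same holds at every accepted point, given the decisions.

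Different groups use disjoint labels, and the decisions have the same law under both hypotheses. By Lemma 4.6, each group contributes $O(\delta_1^4)$ to $d_H^2$. The total tends to zero by (6.9).

It remains to correct the second prior so that $f^*=0$ exactly. We have $\int ws_B\,dx_1=0$. For each $x$ we also have $E\{w(x)s_B(x)\}=0$, because $\chi(x)$ has mean one after tilting by $\{x\}$.

The function $q(x_1)=\int ws_B\,dx_2$ is a quadratic polynomial in $a$. Its coefficients are averages over the $K$ cubes of bounded centred variables with a finite range of dependence. Hence $E\|q\|_\infty^2\lesssim1/K$.

Put $h=s_B-q/w$. Then $\int wh\,dx_1=\int wh\,dx_2=0$, so $h$ is orthogonal in $L^2(G)$ to every additive function. Give $Y$ the law $Q_{u(X)}$, where $b(u)=b(0)+b'(0)\delta h$. By (2.1), $f^*=0$. Since $u=\delta s_B+O(\delta^2+\delta\|q\|_\infty)$, the correction moves the law of the sample by a squared Hellinger distance $O(n\delta^4+n\delta^2/K)$, which tends to zero.

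(b) Use the same construction with $D_u\equiv1$ and $\chi\equiv1$, so that $s_B=0$. Take $K\asymp n^{2-2t+\varepsilon}$. Since $t>2\beta/(2\beta+1)$, we have $\delta K^\beta\to0$ for small $\varepsilon$. The groups again have bounded size w.h.p.

A group with one point contributes $O(\delta_1^4)$ to $d_H^2$, as before. Every other group contributes $O(\delta_1^2)$, and the expected number of such groups is $O(n^2/K)$. The total tends to zero.

(c) We have $t/\beta+t/\gamma>2$ and $1/\beta\ge1/\gamma>2$. So we can choose $K$ and $k$, of the order of powers of $n$, and $\varepsilon>0$ such that

$$\delta K^\beta+\delta k^\gamma\le n^{-\varepsilon},\qquad Kk\ge n^{2+2\varepsilon},\qquad K\ge n^{1+\varepsilon},\qquad k\ge\delta^{-2}.$$

*The proposals form a forest.* Let $F_0$ be the set of proposals that are not isolated. In any set of points, define the *2-classes* as the connected components under sharing of a vertex $u$. Define the *3-classes* likewise, with the vertices $v$. Regard each point as an edge joining its 2-class to its 3-class.

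Consider sets of $m$ proposals with $i$ 3-classes and $j$ 2-classes, each 2-class having at least two points. For fixed $m$, their expected number is

$$\lesssim n^mK^{-(m-j)}k^{-(m-i)}=\Big(\frac{n^2}{Kk}\Big)^j\Big(\frac nK\Big)^{m-2j}k^{i+j-m}\le n^{-\varepsilon m}k^{i+j-m}. \tag{6.10}$$

A connected set has $i+j\le m+1$. If it contains a cycle, then $i+j\le m$.

A component of $F_0$ with more than $L$ points contains a connected set of the above kind with $L+1$ or $L+2$ points. To find it, start from two points that share a vertex $u$. Add a point sharing a vertex $u$ with the current set whenever possible. Otherwise add a point sharing a vertex $v$, together with one of its neighbours in $I_2$.

By (6.10), for a large fixed $L$, w.h.p. every component of $F_0$ is a tree with at most $L$ edges. Such a component is solvable: assign one value to each class, moving outward from a root. Also, w.h.p., $|F_0|\le(n^2/K)\log n$, and no vertex $v$ belongs to more than $m_n=C(n/k+\log n)$ proposals. We condition on proposals with all these properties.

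*The priors.* Use Lemma 4.7, with each coordinate of each label conditioned to lie in $[-\log n,\log n]$. Then $w\to1/2$ uniformly. By (i) and the Cauchy–Schwarz inequality, (ii) and (iii) still hold up to negligible errors. Put

$$s_A=a-\xi,\qquad s_B=\zeta,$$

so that $s_A-s_B=\eta$. The choice of $K$ and $k$ places the two priors in the required sets.

*Isolated proposals.* The labels at $\mathcal U(x)$ of an isolated proposal $x$ occur nowhere else. Condition on the labels at the vertices $v$. By (ii) and Lemma 4.6, under either hypothesis the data at $x$ are within squared Hellinger distance $\ell_n\delta^4$ of the following: a fair acceptance decision and, on acceptance, a $N(\delta_1\zeta(x),1)$ response. By (6.9), we may make this replacement at all isolated proposals.

Let $P$ be the matrix $(\varphi_v(x_3))$ whose rows correspond to the accepted isolated proposals. Its row sums are one and its column sums are at most $m_n$, so $\|P\|^2\le m_n$. Let

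$$\tilde Z_v=\delta_1\sqrt{m_n}\,\zeta_v+N_v,$$

with independent standard normal $N_v$. The replaced responses can be generated as $P\tilde Z/\sqrt{m_n}$ plus independent normal noise with covariance $I-PP'/m_n$. We may therefore reveal $\tilde Z$ and discard the isolated proposals.

*The remaining experiment.* It is a product over the components of $F_0$, each taken with its own $\tilde Z_v$, and over the unused vertices $v$. The unused vertices have the same law under both hypotheses.

Within a component, condition on the decisions. Apply Lemma 4.6 to the two vectors of means of the responses and of the $\tilde Z_v$. Their norms are at most $\varrho=\ell_n\delta\sqrt{m_n}$, which tends to zero by (6.9) and $k\ge\delta^{-2}$. Their difference has norm at most $\ell_n\delta$, and its mean is negligible by (6.8) and (iii).

So each component contributes at most $\ell_n\delta^4m_n$ to $d_H^2$. The total is at most

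$$\ell_n\delta^4\,\frac{n^2}K\Big(\frac nk+1\Big)\lesssim\ell_nn\delta^4\to0 .\qquad∎$$

## References

[1] Aronow, P. M., and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] Burman, P. (1990). Estimation of generalized additive models. *J. Multivariate Anal.* **32** 230–255.

[3] Cai, T. T., and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

[4] Efromovich, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. *Ann. Statist.* **41** 1542–1568.

[5] Horowitz, J., Klemelä, J., and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12** 271–298.

[6] Horowitz, J. L., and Mammen, E. (2004). Nonparametric estimation of an additive model with a link function. *Ann. Statist.* **32** 2412–2443.

[7] Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

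[8] Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

[9] Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3** 1305–1321.

[10] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

[11] Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Ann. Statist.* **14** 590–606.

[12] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

[13] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[14] van de Geer, S., and Muro, A. (2014). The additive model with different smoothness for the components. arXiv:1405.6584.

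[15] Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

[16] Yatchew, A. (1997). An elementary estimator of the partial linear model. *Econom. Lett.* **57** 135–143.
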